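# Query Complexity of Exact Sampling of Directed Acyclic Graphs from Modular Distributions with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many local weights must be read to sample a directed acyclic graph (DAG) on $n$ nodes from a modular distribution. We assume the weights are given by an oracle and are known to lie between $1$ and $2^A$. If $A\to\infty$ and $A=o(n)$, the answer is $(5/4)^{n+o(n)}$ in expectation, out of $n2^{n-1}$ weights. The lower bound is unconditional, holds even for approximate sampling, and is attained by an exact sampler. In the same regime, exact draws do not amortize: for $K\le 2^{2n/5}$, drawing $K$ independent DAGs takes $K(5/4)^{n+o(n)}$ queries. If the preprocessing may fail unnoticed with probability $2^{-n}$, then each further draw takes only $2^{o(n)}$ queries. We also determine the exponent when $A$ is linear in $n$ and when the edges carry a fixed penalty. The bounds count queries and do not improve the running time.

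## 1 INTRODUCTION

Consider drawing a random DAG $G$ on an $n$-element node set $V$ with probability proportional to $\prod_{i\in V}w_i(G_i)$, where $G_i$ is the parent set of node $i$. Such a distribution is called *modular*, and it is specified by $n2^{n-1}$ local weights. How many of them does a sampler have to see?

The question is motivated by Bayesian learning of Bayesian networks. There the distribution is a posterior, and each weight is a marginal likelihood that must be computed from the data. Practical methods save work by discarding parent sets. Some first select a few candidate parents per node (Friedman and Koller, 2003; Viinikka et al., 2020), which gives no worst-case accuracy guarantee. Others ignore parent sets of small weight with a controlled error (Niinimäki and Koivisto, 2013; Nikzad et al., 2025), which requires computing the weights first.

Talvitie, Vuoksenmaa, and Koivisto (2019) gave an exact sampler with preprocessing time $\tilde O(3^n)$ and sampling time $\tilde O(2^n)$, where $\tilde O$ hides factors polynomial in $n$. Harviainen and Koivisto (2024) reduced the expected time to $O(2.829^n)$. Both samplers read the entire input. For the symmetric case, where a weight depends only on the size of the parent set, Talvitie et al. obtained polynomial bounds. These improve when $A$, the binary logarithm of the largest ratio between two weights, is small. It is natural to ask what a bound on $A$ is worth without symmetry. Rejection sampling from the uniform distribution reads at most $n2^{An}$ weights in expectation, but this bound exceeds the input size already at $A=1$.

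In this paper, we determine the optimal exponent of the number of weights read, assuming that $A$ tends to infinity and the weights are accessible only through an oracle. For $A=o(n)$, one draw takes $(5/4)^{n+o(n)}$ queries. The exponential base stays below $2$ until $A$ reaches $n/2$. We are not aware of earlier bounds of this kind.

We also show that exactness limits what preprocessing can achieve. Let $A\to\infty$ and $A=o(n)$. An exact sampler that makes $2^{o(n)}$ queries per draw must make $2^{n-o(n)}$ queries in preprocessing. A sampler that may fail with probability $2^{-n}$ needs only $(5/4)^{n+o(n)}$.

Section 2 states the results and outlines the ideas. Sections 3–5 contain the proofs, and Section 6 discusses the scope of the results.

## 2 OVERVIEW

This section defines the problem and the cost measure, states the results, and credits the techniques on which the proofs build.

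### 2.1 PROBLEM

We allow a known penalty on edges. Fix a constant $\beta\in(0,1)$ and put $\lambda:=\beta/(1-\beta)$. All hidden constants may depend on $\beta$.

**BOUNDED DAG SAMPLING**

*Input:* Numbers $n$, $A$, $K$, and an oracle for *scores* $\ell_i(X)\in[1,2^A]$, where $i\in V=\{1,\dots,n\}$ and $X\subseteq V\setminus\{i\}$.

*Output:* $K$ independent DAGs on $V$, each drawn with probability proportional to $\prod_{i\in V}\lambda^{|G_i|}\ell_i(G_i)$.

When $\beta=1/2$, the scores are the weights themselves. This case covers all positive integer weights of at most $A$ bits. When $A=0$, the distribution is symmetric. We call the input with all scores equal to $1$ *flat*.

### 2.2 MODEL OF COMPUTATION

A *sampler* is a randomized algorithm that queries the oracle adaptively and halts with probability one. It is *exact* if its output has the required distribution on every input. Its *cost* is the expected number of distinct pairs $(i,X)$ queried, in the worst case over inputs. We write $Q(n,A,K)$ for the infimum of the costs of exact samplers.

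The lower bounds place no restriction on time or memory. When we state a running time, we count arithmetic operations on reals and tosses of coins with computed biases.

### 2.3 RESULTS

Let $H$ be the binary entropy function, and let $D(p\|\beta)$ be the Kullback–Leibler divergence between coins of biases $p$ and $\beta$, both in bits. Writing $z^+:=\max\{z,0\}$, define

$$E(\alpha,\kappa):=\max\Big\{H(ps)-\big(sH(p)-\kappa\big)^+ \;:\; s,p\in[0,1],\ sD(p\|\beta)\le\alpha\Big\}.\tag{1}$$

**Theorem 1.** *Suppose that $A\to\infty$, $A/n\to\alpha\in[0,\infty)$, and $(\log_2K)/n\to\kappa\in[0,H(\beta)]$ as $n\to\infty$. Then*

$$Q(n,A,K)=2^{E(\alpha,\kappa)n+o(n)}.$$

*The upper bound is attained by a sampler with expected time $\tilde O(3^n)$ per draw. For $K=1$, the lower bound also holds for samplers with total variation error at most $1/3$.*

The objective in (1) equals $1$ at $\kappa=0$ only for $s=1/2$ and $p=1$. Thus one draw requires $2^{n-o(n)}$ queries if and only if $\alpha\ge\frac12\log_2(1/\beta)$. At the other extreme, $\alpha=0$, we may take $p=\beta$, and maximizing over $s$ gives

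$$2^{E(0,0)}=1+\beta(1-\beta)^{(1-\beta)/\beta}.$$

Say that a sampler has *preprocessing cost* $a$ and *sampling cost* $b$ if, for every $K$, its first $K$ draws cost at most $a+Kb$.

**Corollary 2.** *Let $\beta=1/2$, $A\to\infty$, and $A=o(n)$.*

*(a) For $1\le K\le2^{2n/5}$, we have $Q(n,A,K)=K(5/4)^{n+o(n)}$.*

*(b) Fix $s\in(2/5,1]$. The optimal preprocessing cost of an exact sampler with sampling cost $2^{(H(s/2)-s)n+o(n)}$ is $2^{H(s/2)n+o(n)}$.*

Taking $s=1$ shows that a subexponential sampling cost forces a preprocessing cost of $2^{n-o(n)}$. The next result shows that exactness is the cause.

**Theorem 3.** *Suppose that $A/n\to\alpha\in[0,\infty)$, and let $0<\delta<1/2$. There is a preprocessing algorithm of cost at most $2^{E(\alpha,0)n+o(n)}\log(1/\delta)$ with the following property. With probability at least $1-\delta$, it yields a table from which any number of independent exact draws can be made, with $O(n^22^A)$ expected queries each.*

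The algorithm does not know whether it has succeeded. For an example of the gap, take $K=\lfloor(5/4)^n\rfloor$ in the setting of Corollary 2. Exact sampling costs $(25/16)^{n+o(n)}$, while sampling with failure probability $2^{-n}$ costs $(5/4)^{n+o(n)}$.

For bounded $A$, we determine the exponent only up to a constant factor.

**Theorem 4.** *Uniformly in $A\ge0$,*

$$\log\big(Q(n,A,1)+n\big)=\Theta\big(\log n+n\min\{A,1\}\big).$$

*In particular, polynomially many queries suffice if and only if $A=O((\log n)/n)$.*

### 2.4 OUTLINE

Fix a topological order and a node whose set of predecessors $T$ has size $t$. On the flat input, each member of $T$ is a parent with probability $\beta$. In other words, the parent set is the output of a Z-channel with input $T$, and $E(0,0)$ is the capacity of this channel. A random set of size $x$ lies in $T$ with probability $\binom tx/\binom nx$. So about $\binom nx/\binom tx$ queries, with $x\approx\beta t$, are needed to see one typical parent set for each $T$. Coverings of this kind are familiar from channel simulation (Wyner, 1975; Bennett et al., 2002).

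For the lower bound, we hide a random set in the oracle, as in lower bounds for submodular maximization (Feige et al., 2011). We raise the scores of parent sets that lie almost inside it. Raising only a random half of them gives the bound for many draws: a sampler misses this half too often unless it makes $\Omega(K)$ queries near the hidden set.

The sampler has three ingredients.

**Step 1 (Cap)** Replace the scores of parent sets of atypical size by $2^A$, without querying them.

**Step 2 (Thin)** Run a Markov chain that repeatedly keeps a sparse random selection of the scores and redraws the DAG.

**Step 3 (Correct)** Remove the error of the chain by a rarely executed exhaustive computation, and undo Step 1 by rejection.

Step 2 is modeled on particle Gibbs sampling (Andrieu et al., 2010). Its analysis uses the conditioning argument of Lindsten et al. (2015) and Andrieu et al. (2018). The exhaustive correction follows Göbel et al. (2024).

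### 2.5 NOTATION

Logarithms are binary unless written $\ln$. We put $\binom n{\le m}:=\sum_{j\le m}\binom nj$ and

$$b_t(x):=\beta^x(1-\beta)^{t-x}=\lambda^x/(1+\lambda)^t.$$

We use the standard estimates

$$\log\tbinom tx=tH(x/t)+O(\log n),\qquad \log\big(\tbinom txb_t(x)\big)=-tD(x/t\,\|\,\beta)+O(\log n),$$

valid for $0\le x\le t\le n$. The total weight of all DAGs on the flat input is denoted by $Z_0$.

## 3 PROOF OF THEOREM 1

We first construct the hard inputs and prove the lower bound. We then develop the sampler and count its queries.

### 3.1 PLANTED INPUTS

On the flat input, the DAGs compatible with a given order $v_1,\dots,v_n$ have total weight $(1+\lambda)^{\binom n2}$. Call such a DAG *tight* for the order if $v_{k-1}$ is a parent of $v_k$ for every $k\ge2$. A DAG is tight for at most one order. The parent sets allowed for $v_k$ in a tight DAG have total weight $\beta(1+\lambda)^{k-1}$. Hence

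$$\beta^n\,n!\,(1+\lambda)^{\binom n2}\le Z_0\le n!\,(1+\lambda)^{\binom n2}.\tag{2}$$

Fix integers $t,m\ge1$ with $t+m<n$, and a nonempty set of sizes $I\subseteq\{0,\dots,t\}$ with least element $x$. Put

$$\phi:=\sum_{j\in I}\binom tjb_t(j),\qquad M:=\min_{j\in I}\binom tj,\qquad \rho:=\binom n{\le m}\binom tx\Big/\binom nx .$$

We will assume that

$$\big(2^{A-1}\phi\big)^m\ge8\,(2/\beta)^n.\tag{3}$$

Let $P\subseteq V$ have size $t$. Let $\mathcal F$ consist, for each $j\in I$, of exactly $\lceil\binom tj/2\rceil$ of the $j$-element subsets of $P$. Call a set $X$ *boosted* if $X\cap P\in\mathcal F$ and $|X\setminus P|\le m$. The *planted input* has $\ell_i(X)=2^A$ for boosted $X$, and $\ell_i(X)=1$ otherwise.

**Lemma 5.** *Assume (3). On a planted input, the probability that a random DAG has no boosted parent set is at most $1/8$.*

*Proof.* The DAGs without a boosted parent set have total weight at most $Z_0$. To bound the weight of all DAGs from below, consider the $t!(n-t)!\ge n!/2^n$ orders whose first $t$ nodes form $P$, and the DAGs that are tight for them.

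Let $t+2\le k\le t+m+1$. Every allowed parent set $X$ of $v_k$ has $|X\setminus P|\le m$. Its intersection with $P$ is unconstrained, since $v_{k-1}\notin P$. The boosted sets therefore carry a fraction $\sum_{Y\in\mathcal F}b_t(|Y|)\ge\phi/2$ of the flat weight of these parent sets. So planting multiplies the contribution of each of these $m$ nodes by at least $2^{A-1}\phi$, and it decreases no other contribution. By (2) and (3), the total weight is at least

$$(\beta/2)^n\,n!\,(1+\lambda)^{\binom n2}\big(2^{A-1}\phi\big)^m\ge8Z_0.\qquad\square$$

Call $X$ *close* to $P$ if $|X\cap P|\ge x$ and $|X\setminus P|\le m$. Every boosted set is close to $P$.

**Lemma 6.** *A fixed set $X$ is close to a uniformly random $t$-element set $P$ with probability at most $\rho$.*

*Proof.* There are at most $\binom n{\le m}$ choices for $X\setminus P$. For each choice, a fixed set of at least $x$ nodes must lie in $P$. This has probability at most $\binom tx/\binom nx$. $\square$

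### 3.2 LOWER BOUND

**Proposition 7.** *Assume (3). Every exact sampler for $K$ draws has cost at least*

$$\min\{K,M\}\Big(\frac1{8\rho}-n\Big).$$

*For $K=1$, so does every sampler with total variation error at most $1/3$.*

*Proof.* Let the sampler have cost $q$, and put $L:=\min\{K,M\}$. Modify the sampler so that it outputs only its first $L$ DAGs and queries all their parent sets before halting. Its cost is now at most $q+Ln$. Suppose, for a contradiction, that $(q+Ln)\rho\le L/8$.

Run the sampler on the flat input. By Lemma 6, there is a set $P$ for which the expected number of queries close to $P$ is at most $L/8$. Fix this $P$. Call a run *quiet* if it makes at most $L/4$ such queries. By Markov's inequality, a run is quiet with probability at least $1/2$.

Now choose $\mathcal F$ uniformly at random, independently of the run. For a quiet run, no queried set is boosted provided that $\mathcal F$ avoids at most $L/4$ specified subsets of $P$. Consider a size $j\in I$ and put $N:=\binom tj\ge L$. Given that the first $k-1$ specified sets of size $j$ are avoided, the $k$th is avoided with probability

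$$\frac{\lfloor N/2\rfloor-k+1}{N-k+1}\ge\frac14,$$

because $k\le N/4$. Different sizes are independent. Thus all the specified sets are avoided with probability at least $4^{-L/4}$.

By averaging, there is a fixed $\mathcal F$ such that the run on the flat input queries no boosted set with probability at least $\frac12\,4^{-L/4}$. Whenever this happens, the same random choices produce the same run on the planted input. Since the sampler queries the parent sets it outputs, none of its $L$ DAGs then has a boosted parent set.

For an exact sampler, Lemma 5 bounds the probability of this event by $8^{-L}$, which is less than $\frac12\,4^{-L/4}$. This is a contradiction.

If $K=1$, a quiet run makes no close query at all. The event then has probability at least $1/2>1/8+1/3$, which also rules out error $1/3$. $\square$

It remains to choose the parameters. Let $(s^*,p)$ attain the maximum in (1). Since $E(\alpha,\kappa)\ge E(0,0)>0$, both $s^*$ and $p$ are positive. Fix $s\in(0,s^*)$ and put

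$$t:=\lfloor sn\rfloor,\qquad I:=\{j\in\{0,\dots,t\}:|j-pt|\le t^{2/3}\}.$$

If $p=\beta$, then $\phi\to1$ by Chebyshev's inequality. If $p\ne\beta$, then $sD(p\|\beta)<\alpha$ and $\phi\ge2^{-sD(p\|\beta)n-o(n)}$. In both cases $2^{A-1}\phi\to\infty$. Hence (3) holds for some $m=o(n)$, and $t+m<n$ for large $n$. As $\binom n{\le m}=2^{o(n)}$, we get

$$\log M=sH(p)n+o(n),\qquad\log(1/\rho)=\big(H(ps)-sH(p)\big)n+o(n).$$

Moreover, $\rho\le2^{o(n)}s^x$ is exponentially small, so the term $-n$ in Proposition 7 is negligible. The resulting lower bound has exponent

$$\min\{\kappa,sH(p)\}+H(ps)-sH(p)=H(ps)-\big(sH(p)-\kappa\big)^+.$$

Letting $s\to s^*$ proves the lower bound of Theorem 1.

*Remark 1.* The proof bounds the number of queries made on the flat input. For $\beta=1/2$, the sampler must spend them even when the target is the uniform distribution.

### 3.3 SCHEDULES

For the upper bound, we partition the DAGs into classes within which the parent sets can be chosen independently. Root-layerings play this role for Talvitie et al. (2019). We use a variant based on the topological sorting algorithm of Kahn (1962).

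A *schedule* is a vector $(t_i)_{i\in V}$ of nonnegative integers for which the following procedure never gets stuck: for $k=1,\dots,n$, let $v_k$ be the smallest node $i\notin\{v_1,\dots,v_{k-1}\}$ with $t_i<k$. In particular, $t_i\le n-1$. The *cell* of node $i$ is $\mathcal C_i:=\{\emptyset\}$ if $t_i=0$, and otherwise

$$\mathcal C_i:=\big\{X:\ v_{t_i}\in X\subseteq\{v_1,\dots,v_{t_i}\}\big\}.$$

We call $t_i$ the *time* of the cell.

**Lemma 8.** *The products $\mathcal C_1\times\dots\times\mathcal C_n$, over all schedules, partition the DAGs on $V$.*

*Proof.* Given a DAG $G$, list its nodes by repeatedly deleting the smallest root. Let $t_i$ be the length of the shortest prefix of the list that contains $G_i$. After $k-1$ deletions, the roots are the remaining nodes with $t_i<k$. So $(t_i)$ is a schedule that produces this list, and $G$ belongs to its product.

Conversely, let a digraph $G$ belong to the product of a schedule. Then $G_i\subseteq\{v_1,\dots,v_{k-1}\}$ if and only if $t_i<k$. By induction, repeatedly deleting the smallest root of $G$ yields $v_1,\dots,v_n$. Thus $G$ is acyclic, and the schedule is the one constructed above. $\square$

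Write $t_i(G)$ for the schedule of $G$. We now let the scores depend on time. A *table* $u$ gives a number $u_{i,t}(X)\ge0$ for each node $i$, time $t$, and set $X\subseteq V\setminus\{i\}$ with $|X|\le t$. Put

$$w_u(G):=\prod_i\lambda^{|G_i|}u_{i,t_i(G)}(G_i),\qquad Z(u):=\sum_Gw_u(G),\qquad\pi_u:=w_u/Z(u).$$

The input $\ell$ is a table that does not depend on $t$, and our target is $\pi_\ell$. For a cell $\mathcal C$ of time $t$, let $\hat u_i(\mathcal C):=\sum_{X\in\mathcal C}\lambda^{|X|}u_{i,t}(X)$. By Lemma 8,

$$Z(u)=\sum_{\text{schedules}}\ \prod_i\hat u_i(\mathcal C_i).\tag{4}$$

**Lemma 9.** *Given a table $u$ with $Z(u)>0$, we can draw from $\pi_u$ in time $\tilde O(3^n)$.*

*Proof.* All the sums $\hat u_i(\mathcal C)$ can be computed directly within this time. Generate a schedule in rounds $t=0,\dots,n-1$. Round $t$ scans the nodes whose time is still unset. For each such node $i$, it decides whether to set $t_i:=t$, and if so it collects the factor $\hat u_i(\mathcal C_i)$. The round ends by determining $v_{t+1}$.

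A state of this process consists of the set $\{v_1,\dots,v_t\}$, its superset of nodes whose time is set, the node $v_t$, and the scan position. There are $O(n^23^n)$ states, each with at most two successors. We compute the total weight of the completions of every state, draw a schedule by a forward pass, and then draw each parent set from its cell. $\square$

The next lemma is where we use the assumption that the scores are bounded from below.

**Lemma 10.** *Let $u'\ge u\ge1$ be tables. Suppose that for all $i$ and $T\subseteq V\setminus\{i\}$, with $t=|T|$,*

$$\sum_{X\subseteq T}b_t(|X|)\big(u'_{i,t}(X)-u_{i,t}(X)\big)\le c\beta/n.$$

*Then $\hat u'_i(\mathcal C)\le(1+c/n)\hat u_i(\mathcal C)$ for every cell, and $Z(u')\le e^cZ(u)$.*

*Proof.* A cell of time $t$ has $\hat u_i(\mathcal C)\ge\sum_{X\in\mathcal C}\lambda^{|X|}\ge\beta(1+\lambda)^t$. By assumption, passing to $u'$ adds at most $(c\beta/n)(1+\lambda)^t$. The second claim follows from (4). $\square$

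### 3.4 SAMPLING

**Capping.** For $0\le x\le t\le n-1$, call the pair $(x,t)$ *heavy* if

$$2^A\binom txb_t(x)\ge\beta/n^2,$$

and *light* otherwise. From now on, let $u_{i,t}(X):=\ell_i(X)$ if $(|X|,t)$ is heavy, and $u_{i,t}(X):=2^A$ if it is light.

There are at most $n$ sizes for each $t$. Hence Lemma 10 applies to $u\ge\ell$ with $c=1$ and gives $Z(u)\le eZ(\ell)$. We may therefore draw $G$ from $\pi_u$ and accept it with probability $w_\ell(G)/w_u(G)$, at a price of $n$ queries. This yields an exact draw from $\pi_\ell$ after at most $e$ trials in expectation. It remains to sample from $\pi_u$.

**Thinning.** Let $d_{t,x}$ be the largest integer $d\ge0$ with $2^{d+A}b_t(x)\le\beta/n$, or $0$ if there is none. In either case,

$$2^{-d_{t,x}}\le2^{A+1}n\,b_t(x)/\beta\qquad\text{and}\qquad\big(2^{d_{t,x}}-1\big)2^Ab_t(x)\le\beta/n.\tag{5}$$

Identify the subsets of $V$ with the vectors of $\mathbb F_2^n$. For each triple $(i,t,x)$, independently choose a uniformly random affine map $h_{i,t,x}:\mathbb F_2^n\to\mathbb F_2^{d_{t,x}}$. Its values at any three distinct points are independent and uniform, because such points are affinely independent over $\mathbb F_2$.

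Say that $h$ *keeps* the entry $(i,t,X)$ if $h_{i,t,|X|}(X)=0$. Let $u^h$ be the table that equals $2^{d_{t,|X|}}u_{i,t}(X)$ at the kept entries and zero elsewhere. Let $\mathcal E_G$ be the event that $h$ keeps all the entries $(i,t_i(G),G_i)$. Then $w_{u^h}(G)$ equals $w_u(G)/\Pr[\mathcal E_G]$ on this event and zero off it.

One step of our chain goes as follows. From the state $G$, draw $h$ conditionally on $\mathcal E_G$, which just fixes the constant terms of $n$ maps. Query the kept heavy entries, and draw the next state from $\pi_{u^h}$ by Lemma 9.

**Lemma 11.** *The transition matrix $\Gamma$ of the chain is reversible with respect to $\pi_u$, and $\Gamma(G,G')\ge\pi_u(G')/8$ for all $G$ and $G'$.*

*Proof.* By the definition of a step,

$$\Gamma(G,G')=w_u(G')\cdot\frac{\Pr[\mathcal E_G\cap\mathcal E_{G'}]}{\Pr[\mathcal E_G]\Pr[\mathcal E_{G'}]}\cdot\mathbb E\Big[\frac1{Z(u^h)}\,\Big|\,\mathcal E_G\cap\mathcal E_{G'}\Big].$$

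The last two factors are symmetric in $G$ and $G'$, which gives reversibility. The middle factor is at least $1$, because for each node the two entries either coincide or are kept independently.

Let $\bar u$ be the expectation of $u^h$ given $\mathcal E_G\cap\mathcal E_{G'}$. Under this conditioning, the maps of different nodes remain independent. Each term of $Z(u^h)$ contains exactly one entry of each node, so the conditional expectation of $Z(u^h)$ is $Z(\bar u)$.

By three-wise independence, $\bar u$ agrees with $u$ except at the entries of $G$ and $G'$. There are at most two of these per node, and each is multiplied by the corresponding $2^{d_{t,x}}$. By the second inequality in (5), Lemma 10 applies with $c=2$. Thus $Z(\bar u)\le e^2Z(u)<8Z(u)$. By Jensen's inequality, the last factor is at least $1/(8Z(u))$. $\square$

**Correcting.** Let $\mu$ be the distribution of the chain after $r$ steps from the empty DAG. Lemma 11 implies that $\mu=(1-\varepsilon)\pi_u+\varepsilon\nu$ for some distribution $\nu$, where $\varepsilon=(7/8)^r$.

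Put $\eta:=2^{-n^6}$. Since $A=O(n)$, every DAG has $\pi_u(G)\ge2^{-O(n^2)}$. Hence some $r=O(n^6)$, independent of the scores, ensures $\mu\le(1+\eta)\pi_u$. It follows that

$$\mu':=\big(\pi_u-(1-\eta)\mu\big)/\eta$$

is a probability distribution.

With probability $1-\eta$, we run the chain for $r$ steps and return its state. With probability $\eta$, we read the whole input, compute $\mu'$, and draw from it. The result has distribution exactly $\pi_u$.

The maps $h$ are described by $O(n^5)$ bits, and there are at most $2^{n^2}$ DAGs. Exhaustive enumeration therefore yields $\Gamma$, $\mu$, and $\mu'$ in time $2^{O(n^5)}$. So the rare branch adds $O(1)$ to the expected time and cost, and the expected time per draw is $\tilde O(3^n)$.

### 3.5 NUMBER OF QUERIES

For each size $x$ that occurs in a heavy pair, let $t(x)$ be the least $t$ for which $(x,t)$ is heavy. Suppose that $t(x)>x$. Then $(x,t(x)-1)$ is light. Since $b_t(x)$ decreases in $t$ and $\binom{t(x)}x\le n\binom{t(x)-1}x$, we get

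$$2^Ab_t(x)\le\frac{\beta}{n\binom{t(x)}x}\qquad\text{for all }t\ge t(x).\tag{6}$$

By (5) and (6), every heavy pair $(x,t)$ has $2^{-d_{t,x}}\le2/\binom{t(x)}x$. This bound is trivially true also when $t(x)=x$.

A draw takes $O(n^6)$ steps in expectation. In each step, at most $n$ entries are kept because of the conditioning, and every other entry is kept with probability $2^{-d_{t,x}}$. We have shown the following.

**Proposition 12.** *Let $A=O(n)$. In expectation, one exact draw makes $n^{O(1)}\binom nx/\binom{t(x)}x$ queries for each size $x$ that occurs in a heavy pair, and $n^{O(1)}$ further queries.*

For $K$ draws, we run the sampler $K$ times with independent randomness and store the answers of the oracle. There are at most $n\binom nx$ distinct queries of size $x$. The cost is therefore at most

$$n^{O(1)}\Big(K+\max_{(x,t)\text{ heavy}}\binom nx\min\Big\{1,\;K\Big/\binom tx\Big\}\Big).$$

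A heavy pair satisfies $tD(x/t\,\|\,\beta)\le A+O(\log n)$; for $t=0$ we read $x/t$ as $\beta$. Thus, along any sequence of heavy pairs, each limit point $(s,p)$ of $(t/n,x/t)$ is feasible in (1). The exponent of the corresponding term tends to the objective value at $(s,p)$. By compactness, the maximum is at most $2^{E(\alpha,\kappa)n+o(n)}$.

The term $K$ obeys the same bound, since the feasible point $(1,\beta)$ has value $\kappa$ when $\kappa\le H(\beta)$. This completes the proof of Theorem 1.

*Proof of Corollary 2.* Here $E(0,\kappa)=\max_s\{H(s/2)-(s-\kappa)^+\}$. The function $f(s):=H(s/2)-s$ has its maximum $\log(5/4)$ at $s=2/5$ and is strictly decreasing on $[2/5,1]$. Hence

$$E(0,\kappa)=\begin{cases}\kappa+\log(5/4),&0\le\kappa\le2/5,\\ H(\kappa/2),&2/5\le\kappa\le1.\end{cases}$$

Part (a) follows by passing to subsequences on which $(\log K)/n$ converges.

For the lower bound in (b), take $K=\lceil2^{\kappa n}\rceil$ with $2/5\le\kappa<s$. Since $H(\kappa/2)>\kappa+f(s)$, the draws account for a vanishing fraction of the required cost $2^{H(\kappa/2)n-o(n)}$. The preprocessing must account for the rest. Now let $\kappa\to s$.

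For the upper bound, query all sets of size at most $sn/2$ in advance. Heavy pairs have $x=t/2+o(n)$. By Proposition 12, the larger sizes cost at most $2^{f(s)n+o(n)}$ per draw. $\square$

## 4 PROOF OF THEOREM 3

We estimate all the cell sums once and then use the estimates in a rejection sampler. Let $u$ be the capped table of Section 3.4.

### 4.1 PRECOMPUTATION

Put $\gamma:=3n^2\ln(2n^22^n/\delta)$. Keep each entry $(i,t,X)$ independently with probability $q_{t,|X|}$, where

$$q_{t,x}:=\min\{1,\ \gamma2^Ab_t(x)/\beta\},$$

and query the kept heavy entries. For a heavy pair we have $q_{t,x}\le\gamma/\binom{t(x)}x$. This follows from (6) if $t(x)>x$ and is trivial otherwise. The calculation of Section 3.5, with $K=1$, gives the claimed cost.

Estimate $\hat u_i(\mathcal C)$ by summing $\lambda^{|X|}u_{i,t}(X)/q_{t,|X|}$ over the kept entries of the cell. The estimate is unbiased. Each term with $q_{t,|X|}<1$ is at most $\beta(1+\lambda)^t/\gamma\le\hat u_i(\mathcal C)/\gamma$, and the other terms are deterministic. By the Chernoff bound, the relative error exceeds $1/n$ with probability at most $2e^{-\gamma/(3n^2)}$.

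There are at most $n^22^n$ pairs $(i,\mathcal C)$. So with probability at least $1-\delta$, all the relative errors are at most $1/n$. Assume that this happens, and let $a_i(\mathcal C)$ be the estimate divided by $(1-1/n)^2$. Lemma 10 gives $\hat\ell_i(\mathcal C)\le\hat u_i(\mathcal C)\le(1+1/n)\hat\ell_i(\mathcal C)$, and therefore

$$1-O(1/n)\le\hat\ell_i(\mathcal C)/a_i(\mathcal C)\le1-1/n.\tag{7}$$

### 4.2 SAMPLING

We use the following result of Huber (2016). Given $C>1$, $\varepsilon\in(0,1)$, and a coin of unknown bias $\theta$ with $C\theta\le1-\varepsilon$, one can simulate a coin of bias exactly $C\theta$ with at most $9.5\,C/\varepsilon$ expected tosses.

For a node $i$ and a cell $\mathcal C$, put $\Lambda:=\sum_{X\in\mathcal C}\lambda^{|X|}$. Draw $X\in\mathcal C$ with probability $\lambda^{|X|}/\Lambda$, and declare heads with probability $\ell_i(X)/2^A$. This takes one query and gives a coin of bias $\theta=\hat\ell_i(\mathcal C)/(2^A\Lambda)\ge2^{-A}$.

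Let $C:=2^A\Lambda/a_i(\mathcal C)$. By (7), we have $C\le2^A$ and $C\theta\le1-1/n$. Thus $O(n2^A)$ expected queries yield a coin of bias $\hat\ell_i(\mathcal C)/a_i(\mathcal C)$. If $C\le1$, a single toss suffices.

Now draw a schedule with probability proportional to $\prod_ia_i(\mathcal C_i)$, toss these $n$ coins, and accept if all show heads. By (7), the acceptance probability is $\Omega(1)$. An accepted schedule has probability proportional to $\prod_i\hat\ell_i(\mathcal C_i)$.

Finally, for each node, toss the original coin afresh until it shows heads, and take the last $X$ as the parent set. By Lemma 8, the resulting DAG has distribution $\pi_\ell$. The draw takes $O(n^22^A)$ expected queries, and different draws are independent given the table. This proves Theorem 3.

## 5 PROOF OF THEOREM 4

For the upper bound, draw a DAG from the flat distribution and accept it with probability $\prod_i\ell_i(G_i)/2^A$. This costs at most $n2^{An}$. Reading the whole input costs less than $n2^n$.

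For the lower bound, we may assume $A\le1$, because $Q$ is nondecreasing in $A$. We may also assume that $An$ exceeds a large constant, since otherwise the term $\log n$ dominates. The construction of Section 3.1 loses a factor $(2/\beta)^n$, which we can no longer afford, so we plant a smaller set.

Draw $G$ from the flat distribution, and then a uniformly random topological order $v_1,\dots,v_n$ of $G$. Call the outcome *rich* if at least $n/8$ of the first $\lfloor n/2\rfloor$ nodes have at least $\beta n/8$ parents each.

**Lemma 13.** *For large $n$, the outcome is rich with probability at least $1/2$.*

*Proof.* Fix an order, and draw a compatible DAG in proportion to its flat weight. The forward edges are then independent and present with probability $\beta$. There are at least $n/4-2$ indices $k$ with $n/4+1\le k\le\lfloor n/2\rfloor$. By the Chernoff bound, each such $v_k$ has fewer than $\beta n/8$ parents with probability at most $e^{-\beta n/32}$, independently of the others.

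If the outcome is not rich, this happens for at least $n/8-2$ indices, which has probability $2^{-\Omega(n^2)}$. Summing over the orders and applying (2) bounds the probability of a non-rich outcome in the original experiment by $\beta^{-n}2^{-\Omega(n^2)}$. $\square$

Fix a set $Y$ of $d:=\lfloor An/16\rfloor-2$ nodes. Call $X$ boosted if $|X|\ge\beta n/8$ and $X\cap Y=\emptyset$. Give boosted sets the score $2^A$ and all other sets the score $1$.

Richness is invariant under relabeling the nodes. Conditionally on it, the order is therefore a uniformly random permutation. Since $d\le n/16$, the first $\lfloor n/2\rfloor$ nodes avoid $Y$ with probability at least $4^{-d}$. In that case at least $n/8$ parent sets are boosted. Hence

$$Z(\ell)/Z_0\ge\tfrac12\,4^{-d}\,2^{An/8}\ge8.$$

So on this input, a random DAG has no boosted parent set with probability at most $1/8$.

If $Y$ is uniformly random, a fixed set is boosted with probability at most $(1-\beta/8)^d$. Take an exact sampler of cost $q$, and make it query the parent sets it outputs. Suppose that $(q+n)(1-\beta/8)^d\le1/2$. Then, for some $Y$, its run on the flat input queries no boosted set with probability at least $1/2$. Each such run is unchanged on the input defined by $Y$, where it outputs a DAG with no boosted parent set. This contradicts the bound $1/8$. We conclude that

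$$q+n>\tfrac12(1-\beta/8)^{-d}=2^{\Omega(An)},$$

which proves Theorem 4.

## 6 PRACTICE

Bounded scores arise when the data are few. For $N$ records over binary variables, the marginal likelihood of Cooper and Herskovits (1992) is a product of factors $N_{j0}!\,N_{j1}!/(N_j+1)!$. Here $N_j=N_{j0}+N_{j1}$ counts the records with the $j$th configuration of the parents. Each factor lies between $4^{-N_j}$ and $1$, so after scaling we may take $A=2N$. With a uniform prior over DAGs and $N=o(n)$, an exact posterior draw thus needs at most $(5/4)^{n+o(n)}$ score evaluations in expectation. Our lower bounds concern arbitrary scores, and they do not apply to algorithms that exploit the form of a particular likelihood.

We have not implemented the samplers. Their polynomial factors are large, and their running time exceeds that of Harviainen and Koivisto (2024). We do not know whether the time can also be brought below $2^n$ for $A=o(n)$. The exact exponent for constant $A$ remains open as well.

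## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B*, 72(3):269–342.

Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2):842–872.

Bennett, C. H., Shor, P. W., Smolin, J. A., and Thapliyal, A. V. (2002). Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Transactions on Information Theory*, 48(10):2637–2655.

Cooper, G. F. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347.

Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153.

Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning*, 50(1–2):95–125.

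Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. (2024). Perfect sampling from rapid mixing. arXiv preprint.

Harviainen, J. and Koivisto, M. (2024). Faster perfect sampling of Bayesian network structures. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*, PMLR 244, pages 1558–1568.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4):577–591.

Kahn, A. B. (1962). Topological sorting of large networks. *Communications of the ACM*, 5(11):558–562.

Lindsten, F., Douc, R., and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics*, 42(3):775–797.

Niinimäki, T. and Koivisto, M. (2013). Treedy: A heuristic for counting and sampling subsets. arXiv:1309.6851.

Nikzad, D. et al. (2025). Scaling up Bayesian DAG sampling. arXiv:2510.25254.

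Talvitie, T., Vuoksenmaa, A., and Koivisto, M. (2019). Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115, pages 965–974.

Viinikka, J., Hyttinen, A., Pensar, J., and Koivisto, M. (2020). Towards scalable Bayesian learning of causal DAGs. arXiv:2010.00684.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
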